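# Feedback Control of One Exploration Rate Steers Q-Learning to Nash Equilibrium in Almost Every Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Q-learners converge in general-sum games when they explore heavily, but their limit may then be far from a Nash Equilibrium, and exploring less can destroy stability. We show that this trade-off can be removed by setting the exploration rate through feedback.

Consider synchronous Boltzmann Q-Learning with any number of agents, any interaction network and any constant learning rates. For Lebesgue-almost every choice of payoffs, a coordinator who observes the Q-values and announces one common exploration rate per round can make the strategies converge to an exact Nash Equilibrium from every initial condition. The same holds for soft Q-Learning in general-sum discounted Markov games, for every transition kernel and almost every reward. If the coordinator knows the game, the updates may contain errors that vanish at any known rate. If the updates are exact, the coordinator need not know the game.

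A three-agent example shows that neither feedback nor genericity can be dropped, and that no bound on the convergence time holds uniformly over games of a fixed size. We make no claim of computational efficiency.

**Keywords:** Multi-Agent Learning, Quantal Response Equilibrium, Markov Games, Controllability

## 1 Introduction

Q-Learning with Boltzmann exploration is a standard model of agents who adapt to one another independently. It converges in two-player two-action games [12], in weighted potential games [14] and in weighted zero-sum network games [15]. Beyond such classes it can cycle or behave chaotically, and chaos appears to become more common as players are added [22].

Hussain, Leonte, Belardinelli and Piliouras [10] asked whether many independent learners can nevertheless reach an equilibrium. They proved that the Q-Learning dynamics converge in every network polymatrix game once exploration exceeds a threshold determined by the payoffs and the network. The limit is a Quantal Response Equilibrium (QRE), which approximates a Nash Equilibrium (NE) with an error that scales with the exploration rate. To reduce this error, they proposed a centralised scheme that lowers exploration rates until a convergence test fails, and they evaluated it experimentally. Such a scheme must stop where stability is lost, which can be far from every NE. This leaves a basic question.

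> *Is control of exploration alone enough to bring Q-learners to a Nash Equilibrium in games with no special structure?*

The coordinator's position looks weak. It cannot make payments, recommend actions or alter the update rule, and the target may have many unstable directions. We show that the answer is nevertheless yes in almost every game, even when all agents must share one exploration rate.

**Model and Contribution.** We study the discrete-time synchronous Q-update on which the scheme of [10] runs, together with its extension to Markov games by the soft Bellman backup.

1. For almost every reward function, a feedback rule for the common exploration rate gives last-iterate convergence to an exact NE from every initial condition (Theorem 3.1). This covers polymatrix and graphical games on any network, normal-form games and discounted Markov games. The rule depends on the game and tolerates update errors that vanish at a known rate.
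2. With exact updates, a single rule that knows neither rewards nor transitions reaches an exact NE in all of these generic games of a given class. With errors that vanish at an unknown rate, a single rule reaches any prescribed positive accuracy (Theorem 3.5).
3. In an open set of games on a directed triangle, every predetermined schedule fails from almost every initial condition. In one game of this set, every common schedule fails from every asymmetric initial condition, and nearby the convergence time is unbounded (Theorem 4.1).

The proof makes the learners follow the principal branch of QRE through its folds and its unstable parts. We first show that, generically, the exploration rate acts on every unstable mode at a dense set of points of the branch. With only one input, this property can still fail at other points that the learners have to pass. We then show that such points can always be crossed, however degenerate they are.

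**Related Work.** Later work on the conditions of [10] and related conditions treats random networks [16] and spectral thresholds for logit fixed points [27]. These results concern the regime in which the QRE is unique and stable. For Markov games, decentralised variants of Q-Learning converge under structural assumptions, such as zero-sum payoffs [23] or weak acyclicity [1].

The closest earlier results use exploration as a control parameter. Wolpert et al. [29] and Yang, Piliouras and Basanta [30] exploit hysteresis to move between stable QRE of $2\times2$ games, and [14] studies such effects in potential games. Toonsi and Shamma [25] use linear control theory to stabilise an isolated completely mixed NE. Their result is local and adds auxiliary states to the learning rule. Steering has also been studied through payments [31], and as a controllability problem for Follow-the-Regularised-Leader [32]. To our knowledge, global convergence in generic general-sum games through exploration alone is new.

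Convergence to NE in generic games is known for rules built for that purpose, such as regret testing [7, 8] and the vector fields of [3]. It is impossible in general for uncoupled dynamics without memory [9]. In this paper the agents' rule is given, and only its one parameter is available.

The principal branch is due to McKelvey and Palfrey [19], and Turocy [26] traces it numerically. Several ideas in our proofs come from control and dynamics:

- stabilisation by small changes of a parameter [21], and its use in following unstable branches [24];
- slow motion along a path of steady states [5], and high-order approximation of slow passages [20];
- generic controllability of structured systems [4, 17];
- switching through a countable family of controllers [18].

## 2 Preliminaries

Section 2.1 sets up one game model for network games and Markov games. Section 2.2 describes Q-Learning as a control system.

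### 2.1 Game Model

There are $N$ agents, a finite set of states $\mathcal S$ and a discount factor $\gamma\in[0,1)$. Agent $k$ has $n_k\ge2$ actions. Its stationary strategy assigns a mixed action $x_k(s)\in\Delta_k$ to each state $s$. We index triples of agent, state and action by $j=(k,s,i)$. There are $d=|\mathcal S|\sum_k n_k$ of them.

When agent $k$ plays $i$ in state $s$, its expected reward is $r_j(x_{-k}(s))$, and the next state is $s'$ with probability $P_j(s'\mid x_{-k}(s))$. Both are multilinear in the opponents' mixed actions. We write $R$ for the largest absolute reward. A game is *stateless* if $|\mathcal S|=1$ and $\gamma=0$.

**Definition 2.1 (Class of games).** A *class* specifies $\mathcal S$, $\gamma$, the numbers $n_k$ and, for each agent $k$, a linear space $\mathcal L_k$ of multilinear functions on $\Delta_{-k}$ that contains the constants. A game $\mathcal G=(r,P)$ belongs to the class if $r_j$ and every $P_j(s'\mid\cdot)$ lie in $\mathcal L_k$, for all $j=(k,s,i)$.

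Taking all multilinear functions gives all normal-form games, or all Markov games. Stateless polymatrix games on a fixed directed or undirected network also form a class, with
$$r_{ki}=\text{constant}+\sum_{l\in\mathcal N_k}(M^{kl}x_l)_i ,$$
where $\mathcal N_k$ is the set of neighbours of $k$ and the matrices $M^{kl}$ are arbitrary. Stateless graphical games on a fixed network form another. *Almost every reward* refers to Lebesgue measure on the reward space $\prod_{(k,s,i)}\mathcal L_k$ of the class. Thus genericity never requires adding an edge to the network.

**Definition 2.2 (Nash Equilibrium).** A stationary joint strategy is an *$\epsilon$-NE* if no agent can raise its expected discounted return from any state by more than $\epsilon$ through a unilateral deviation. An NE is a $0$-NE.

### 2.2 Learning Model

All agents use the same exploration rate $T=1/\beta$. Given Q-values $Q\in\mathbb R^d$, define
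$$x_{ki}(s)=\frac{e^{\beta Q_{ksi}}}{\sum_{i'}e^{\beta Q_{ksi'}}},\qquad V_k(s)=\frac1\beta\ln\Big(\frac1{n_k}\sum_i e^{\beta Q_{ksi}}\Big).$$
We write $x(Q,\beta)$ for this joint strategy. The quantity $V_k(s)$ is the soft value, normalised as in [2], and it lies between $\min_iQ_{ksi}$ and $\max_iQ_{ksi}$. With learning rates $\alpha_k\in(0,1]$, put
$$B_j(Q,\beta)=r_j(x_{-k}(s))+\gamma\sum_{s'}P_j(s'\mid x_{-k}(s))\,V_k(s'),\qquad F_j=(1-\alpha_k)Q_j+\alpha_kB_j .$$
Q-Learning is the recursion
$$Q(\tau+1)=F(Q(\tau),\beta(\tau))+\zeta(\tau),\tag{QL}$$
where $\zeta(\tau)$ is an update error. The updates are *exact* if $\zeta\equiv0$. In a stateless game, exact updates are the Q-updates of [10]. The map $F$ extends real-analytically to all $(Q,\beta)\in\mathbb R^{d+1}$.

An *exploration scheme* chooses $\beta(\tau)\in(0,\infty)$ as a function of $Q(0),\dots,Q(\tau)$. We write $x(\tau)=x(Q(\tau),\beta(\tau))$, and $|\cdot|$ denotes the Euclidean norm.

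A *rest point* is a pair $(Q,\beta)$ with $\beta\ge0$ and $F(Q,\beta)=Q$. In stateless games, rest points correspond to logit QRE. At any point $(Q,\beta)$, write
$$A=\partial_QF,\qquad b=\partial_\beta F .$$
A number $\lambda\in\mathbb C$ is an *uncontrollable eigenvalue* of $(A,b)$ if $w^\top A=\lambda w^\top$ and $w^\top b=0$ for some nonzero $w\in\mathbb C^d$. Set
$$\lambda_0=1-(1-\gamma)\min_k\alpha_k<1 .$$

**Definition 2.3 (Regular game).** A point $(Q,\beta)$ is *good* if all its uncontrollable eigenvalues have modulus at most $\lambda_0$. For given learning rates, a game is *regular* if

- the matrix $[\,I-A,\ -b\,]$ has rank $d$ at every rest point, and
- good rest points are dense among all rest points.

Regularity does not require any QRE to be stable, or unique at its exploration rate.

**Proposition 2.4 (Principal branch; cf. [19]).** *A regular game has exactly one rest point with $\beta=0$. Its connected component in the set of rest points is an analytic curve $e(\sigma)=(q(\sigma),\beta_\sigma)$, $\sigma\in[0,\infty)$. As $\sigma\to\infty$, we have $\beta_\sigma\to\infty$, the values $q(\sigma)$ converge, and $x(e(\sigma))$ converges to an NE $x^*$.*

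## 3 Guaranteed Convergence to Nash Equilibrium

We now state the main result. The proofs are given in the appendices.

**Theorem 3.1.** *Fix a class of games, a transition kernel in that class, and learning rates $\alpha_k\in(0,1]$.*

*(i) Almost every reward gives a regular game.*

*(ii) For every regular game and every nonnegative sequence $\bar\nu(\tau)\to0$, there is an exploration scheme with the following property. For every $Q(0)\in\mathbb R^d$, and all errors satisfying $|\zeta(\tau)|\le\bar\nu(\tau)$ for all sufficiently large $\tau$, the Q-values converge and*
$$T(\tau)\to0,\qquad x(\tau)\to x^*,$$
*where $x^*$ is the NE of Proposition 2.4.*

**Remark 3.2.** The theorem places no restriction on the number of agents, the degrees in the network or the strength of the interactions. In a stateless game, $x^*$ is the limiting logit equilibrium of [19]. This selection is usually defined by a homotopy, and the theorem realises it as the limit of Q-Learning itself.

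**Remark 3.3.** The error term allows agents to learn from realised payoffs. Freeze the strategies during round $\tau$, and let each agent replace $B_j$ by the mean of $\tau+1$ independent samples of its reward plus $\gamma V_k(s')$. In a stateless game it suffices to keep playing until every agent has tried each action $\tau+1$ times. In a Markov game, samples from every state are needed.

The samples are bounded by $\max\{\|Q(0)\|_\infty,R/(1-\gamma)\}$. Hoeffding's inequality and the Borel–Cantelli lemma give $|\zeta(\tau)|\le(\tau+1)^{-1/3}$ for all large $\tau$, almost surely. Hence $x(\tau)\to x^*$ almost surely.

### 3.1 Updating the Exploration Rate

The scheme uses good waypoints $e(\sigma_1),e(\sigma_2),\dots$ on the principal branch. As in [10], it starts with enough exploration to make learning converge unaided. It then alternates between two operations.

- A *hold* adds a short linear feedback correction to $\beta$. With exact updates, this at least halves the distance to the current waypoint, even if that waypoint is unstable.
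- A *transfer* is a fixed finite sequence of rates that carries a neighbourhood of one waypoint close to the next.

The full procedure is Algorithm 1 in Appendix B.3. The central step is that transfers exist.

**Proposition 3.4.** *In a regular game, let $0<\sigma<\sigma'$ be such that $e(\sigma)$ and $e(\sigma')$ are good. Let $O\subset\mathbb R^{d+1}$ be an open set containing $e([\sigma,\sigma'])$, and let $U$ be a neighbourhood of $q(\sigma')$. With exact updates, some finite sequence of rates takes $q(\sigma)$ into $U$ and keeps all pairs $(Q,\beta)$ in $O$.*

The corrections can therefore be made as small as desired. The exploration rate is not monotone in general, because it must rise again where the branch folds back.

### 3.2 Unknown Games

The coordinator can do without prior knowledge of rewards and transitions.

**Theorem 3.5.** *Fix a class of games and the learning rates.*

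*(i) There is one exploration scheme under which, with exact updates, $x(\tau)$ converges to an NE in every regular game of the class, from every $Q(0)$. In a stateless class there is such a scheme that observes only past mixed strategies.*

*(ii) For every $\epsilon>0$ there is one exploration scheme with the following property. In every regular game of the class, from every $Q(0)$ and for all errors $\zeta(\tau)\to0$, the strategy $x(\tau)$ is an $\epsilon$-NE for all sufficiently large $\tau$.*

**Remark 3.6.** If mixed strategies are public in a stateless game, each agent can run its own copy of the scheme in (i). No coordinator is then needed, and nobody is told another agent's payoffs. The scheme has memory, so this is consistent with [9].

## 4 Limits of Exploration Control

We examine the hypotheses of Theorem 3.1 on the three-agent Network Mismatching Game. This game appears in the experiments of [10] and goes back to [11, 13].

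Consider stateless two-action games on a directed triangle, with indices modulo 3. Let $p_k$ be the probability that agent $k$ plays its first action, and let $q_k=Q_{k1}-Q_{k2}$. Every such game satisfies
$$r_{k1}-r_{k2}=a_k-m_kp_{k-1}$$
for some numbers $a_k,m_k$. The Mismatching Game with matrix $\left(\begin{smallmatrix}0&1\\2&0\end{smallmatrix}\right)$ has $a_k=1$ and $m_k=3$. We measure distance from it by
$$\rho=\max_k\big(|a_k-1|+|m_k-3|\big).$$
Given $\epsilon_0>0$, a trajectory *settles by round $\tau_0$* if $x(\tau)$ is an $\epsilon_0$-NE for all $\tau\ge\tau_0$.

**Theorem 4.1.** *There are absolute constants $\epsilon_0,\rho_0>0$ such that the following hold for exact updates and every common learning rate $\alpha\in(0,1)$.*

*(i) Fix a game with $\rho\le\rho_0$ and any sequences of positive exploration rates $T_k(\tau)$, which may differ between agents. The initial Q-values whose trajectories ever settle form a null set.*

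*(ii) Fix $Q(0)$ such that $q_1(0),q_2(0),q_3(0)$ are not all equal. For every $\tau_0$ there is $\rho_1>0$ such that, in any game with $\rho\le\rho_1$, no sequence of common exploration rates makes the trajectory settle by round $\tau_0$. In particular, in the Mismatching Game itself no such sequence ever makes it settle.*

**Remark 4.2.** In the games of part (i), no asymptotically stable QRE is an $(\epsilon_0/2)$-NE, since its basin would be an open set of settling initial conditions. Any annealing method that returns a stable QRE, as the method of [10] aims to do, is therefore limited to constant accuracy. Theorem 3.1 reaches an exact NE in almost all of the same games.

**Remark 4.3.** Part (ii) shows that the exceptional null set in Theorem 3.1 cannot be removed. Since regular games are dense, it also shows that the convergence time in regular games has no bound depending only on the size of the game, the payoff range, the learning rate, the initial condition and the accuracy.

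## 5 Conclusion

In almost every game, one shared exploration rate set by feedback can carry synchronous Q-learners past every loss of stability and on to an exact Nash Equilibrium. This holds for any number of agents and any network, and it extends to Markov games with soft backups.

The result is qualitative. The gains, error tolerances and running time depend on the game, and we do not claim that the schemes can be computed efficiently. It would be useful to bound these quantities by a condition number of the principal branch. We also leave open asynchronous updates, the non-smooth maximum backup, and schemes in which each agent observes only its neighbours.

## A Preliminaries

### A.1 Basic Estimates

The first lemma is a Markov-game counterpart of the QRE approximation bound in [10]. Let $n=\max_kn_k$.

**Lemma A.1.** *If $\beta>0$ and $\|B(Q,\beta)-Q\|_\infty\le\eta$, then $x(Q,\beta)$ is an $\epsilon$-NE with $\epsilon=(2\eta+\beta^{-1}\ln n)/(1-\gamma)$.*

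*Proof.* The identity $Q_{ksi}=V_k(s)+\beta^{-1}\ln(n_kx_{ki}(s))$ gives $Q_{ksi}\le V_k(s)+\beta^{-1}\ln n$ and $\sum_ix_{ki}(s)Q_{ksi}\ge V_k(s)$. Hence
$$\max_iB_{ksi}\le V_k(s)+\eta+\beta^{-1}\ln n,\qquad \sum_ix_{ki}(s)B_{ksi}\ge V_k(s)-\eta .$$
The left sides are the Bellman optimality operator and the evaluation operator of $x_k$, both taken against $x_{-k}$ and applied to $V_k$. Iterating them shows that the optimal return is at most $V_k+(\eta+\beta^{-1}\ln n)/(1-\gamma)$, while the return of $x_k$ is at least $V_k-\eta/(1-\gamma)$. ∎

Next we decompose the derivative of $F$. At a given point $(Q,\beta)$, freeze the numbers $V_k(s')$ and define
$$g_j=r_j+\gamma\sum_{s'}V_k(s')P_j(s'\mid\cdot)\in\mathcal L_k .$$
The product rule gives
$$[A,\ b]=[A_0,\ b_0]+[W,\ c].\tag{1}$$
Here row $j$ of $[W,c]$ is $\alpha_k$ times the gradient of $g_j(x_{-k}(s))$ with respect to $(Q,\beta)$. The term $[A_0,b_0]$ comes from differentiating $(1-\alpha_k)Q_j$ and the values $V_k(s')$, and it does not depend on $r$.

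Since $\partial V_k(s')/\partial Q_{ks'i}=x_{ki}(s')$, the matrix $A_0$ is nonnegative with row sums $1-\alpha_k(1-\gamma)$. Thus $\|A_0\|_\infty\le\lambda_0$.

**Lemma A.2.** *Let $\bar R=R/(1-\gamma)$.*

*(a) Every rest point has $\|Q\|_\infty\le\bar R$. Whatever the rates, if $|\zeta(\tau)|\le\nu$ for all large $\tau$, then $\limsup_\tau\|Q(\tau)\|_\infty\le\bar R+\nu/(1-\lambda_0)$.*

*(b) There is $\beta^\circ>0$ such that each $\beta\in[0,\beta^\circ]$ has a unique rest point $(q,\beta)$. For each neighbourhood $U$ of $q$ there is $\nu>0$ such that, at this constant rate, every trajectory whose errors are eventually at most $\nu$ enters $U$.*

*Proof.* We have $|F_j|-\bar R\le(1-\alpha_k(1-\gamma))(\|Q\|_\infty-\bar R)$. Therefore $(\|F\|_\infty-\bar R)^+\le\lambda_0(\|Q\|_\infty-\bar R)^+$, which gives (a).

On the invariant box $\|Q\|_\infty\le\bar R+1$ we have $\|W\|_\infty=O(\beta)$, because $\partial_Qx=O(\beta)$. By (1), $F(\cdot,\beta)$ is a contraction of this box for small $\beta$. If $\nu$ is small, then by (a) each trajectory eventually stays in the box. It then comes within $O(\nu)$ of the fixed point. ∎

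### A.2 Proof of Proposition 2.4

Uniqueness at $\beta=0$ follows from Lemma A.2. At that point $A=A_0$, so $I-A$ is invertible and $\beta$ is a local coordinate on the set of rest points. By the rank condition, the rest points form a closed analytic one-dimensional manifold with exactly one boundary point.

The component of this point is therefore a properly embedded half-line, which we parametrise analytically by arc length. Since $q(\sigma)$ is bounded, $\beta_\sigma\to\infty$.

For convergence we use two standard facts. The real field with exponentiation is o-minimal [28]. In an o-minimal structure, every nonempty definable set $\Gamma$ satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$ [6, Ch. 4]. Put
$$\Lambda(Q,\beta)=(Q,\ x(Q,\beta),\ 1/\beta),\tag{2}$$
and let $\Gamma$ be the image under $\Lambda$ of the rest points with $\beta>0$. This set is definable and one-dimensional, so $\overline\Gamma\setminus\Gamma$ is finite.

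The limit set of $\Lambda(e(\sigma))$ as $\sigma\to\infty$ is nonempty and connected. It lies in $\overline\Gamma\setminus\Gamma$, since its last coordinate is zero. It is therefore a single point. By Lemma A.1 and continuity of discounted returns, the limiting strategy is an NE. ∎

## B Proof of Theorem 3.1

### B.1 Almost Every Game Is Regular

We begin with a structural controllability statement in the spirit of [4, 17].

**Lemma B.1.** *Let $A_0,W\in\mathbb R^{d\times d}$ and $b_0,c\in\mathbb R^d$. Suppose that row $j$ of $W$ is zero whenever $c_j=0$. Then, for almost every $t\in\mathbb R^d$, every uncontrollable eigenvalue of*
$$\big(A_0+\operatorname{diag}(t)W,\ \ b_0+\operatorname{diag}(t)c\big)$$
*is an eigenvalue of $A_0$.*

*Proof.* Let $\lambda\notin\operatorname{spec}A_0$ be uncontrollable, with left eigenvector $w$. Put $\omega_j=t_jw_j$ if $c_j\ne0$, and $\omega_j=0$ otherwise. Then
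$$w^\top=\omega^\top W(\lambda I-A_0)^{-1},\qquad \omega^\top y(\lambda)=0,\tag{3}$$
where $y(\lambda)=c+W(\lambda I-A_0)^{-1}b_0$. In particular, the support $\Sigma$ of $\omega$ is nonempty.

If $c_j\neq0$, the rational function $y_j$ tends to $c_j$ at infinity, so it has finitely many zeros. Consider one such zero $\lambda\notin\operatorname{spec}A_0$. The polynomial $t\mapsto\det(\lambda I-A_0-\operatorname{diag}(t)W)$ is nonzero at $t=0$, so it vanishes only on a null set. We may therefore assume that $y_j(\lambda)\ne0$ for all $j\in\Sigma$.

The second equation in (3) now forces $|\Sigma|\ge2$. Scale one coordinate of $\omega$ in $\Sigma$ to $1$, and solve that equation for another. For $j\in\Sigma$ we have $w_j\ne0$ and $t_j=\omega_j/w_j$, with $w$ given by (3).

Thus $t$ is a value of a rational map whose arguments are $\lambda$, the remaining $|\Sigma|-2$ coordinates of $\omega$ in $\Sigma$, and the $d-|\Sigma|$ coordinates of $t$ outside $\Sigma$. These are $d-1$ complex variables. Any $d$ rational functions of $d-1$ variables are algebraically dependent, so $t$ is a zero of a nonzero polynomial that depends only on $\Sigma$ and the fixed data. The real zeros of this polynomial form a null set, and there are finitely many choices of $\Sigma$. ∎

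*Proof of Theorem 3.1(i).* The set of triples $(r,Q,\beta)$ for which $(Q,\beta)$ is not good is a countable union of closed sets, hence measurable. We first show that it is null.

Let $f\in\mathcal L_k$ be nonconstant. The analytic function $\partial_\beta f(x_{-k}(s))$ of $(Q,\beta)$ is not identically zero. Otherwise $f$ would take the same value at every interior profile as at the uniform profile. So for almost every $(Q,\beta)$, the linear functional $g_j\mapsto c_j$ in (1) is nonzero for every $j$ whose space $\mathcal L_k$ contains a nonconstant function. For all other $j$, row $j$ of $[W,c]$ vanishes.

Fix such a point $(Q,\beta)$. The map $r\mapsto g=(g_j)_j$ is a translation of the reward space. Let $E$ be the set of $g$ for which the point is not good. Almost every $g$ satisfies the hypothesis of Lemma B.1, and replacing $g_j$ by $t_jg_j$ multiplies row $j$ of $[W,c]$ by $t_j$. Since $\|A_0\|_\infty\le\lambda_0$, we obtain $(t_jg_j)_j\notin E$ for almost every pair $(g,t)$.

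By Fubini's theorem, this holds for almost every $g$ at some fixed $t$ with no zero coordinate. That scaling is invertible, so $E$ is null. Integrating over $(Q,\beta)$ proves the claim.

Now split each $\mathcal L_k$ into the constants and a complement, and write $r=h+r^0$ with $h\in\mathbb R^d$. Goodness does not depend on $h$. Hence, for almost every $r^0$, the points that are not good form a null set $Z\subset\mathbb R^{d+1}$.

Fix such an $r^0$, let $B^0$ be the map $B$ for the reward $r^0$, and put $\Psi(Q,\beta)=Q-B^0(Q,\beta)$. The rest points for the reward $h+r^0$ are the points of $\Psi^{-1}(h)$ with $\beta\ge0$. By Sard's theorem, almost every $h$ is a regular value of $\Psi$. This is the rank condition, because $D\Psi$ is $[I-A,-b]$ with each row divided by its learning rate. The coarea formula gives
$$\int_{\mathbb R^d}\mathcal H^1\big(Z\cap\Psi^{-1}(h)\big)\,dh=\int_Z\sqrt{\det(D\Psi\,D\Psi^\top)}=0 .$$
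So for almost every $h$, the rest points that are not good have zero length, and the good ones are dense. ∎

### B.2 Proof of Proposition 3.4

In this subsection the game is regular and the updates are exact. We call $\sigma$ good if $e(\sigma)$ is good, and write $A_\sigma,b_\sigma$ for the derivatives at $e(\sigma)$. Define
$$K_\sigma=[A_\sigma^{d-1}b_\sigma,\ \dots,\ A_\sigma b_\sigma,\ b_\sigma],\qquad \kappa(\sigma)=1+\|K_\sigma^+\|,$$
where $K^+$ is the Moore–Penrose inverse. Starting at $q(\sigma)$, adding $u\in\mathbb R^d$ to $d$ consecutive values of $\beta$ moves the final state by $K_\sigma u+O(|u|^2)$.

Let $\mathcal P$ be the compact set of real monic polynomials of degree $d$ whose roots have modulus at most $\lambda_0$. For each good $\sigma$ there is $p_\sigma\in\mathcal P$ with
$$K_\sigma K_\sigma^+\,p_\sigma(A_\sigma)=p_\sigma(A_\sigma).\tag{4}$$
Indeed, the range of $K_\sigma$ is invariant under $A_\sigma$, and every eigenvalue of the induced map on the quotient is uncontrollable. Let $p_\sigma$ be the characteristic polynomial of that map, multiplied by a power of the variable. By the Cayley–Hamilton theorem, $p_\sigma(A_\sigma)$ maps into the range of $K_\sigma$, which is (4).

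**Lemma B.2 (Holding).** *For each compact interval $\mathcal I\subset(0,\infty)$ there are $L\ge d$ and $c_0,C>0$ with the following property. Let $\sigma\in\mathcal I$ be good and let $|\xi|\le c_0/\kappa(\sigma)^2$. Then a sequence of $L$ values of $\beta$, affine in $\xi$, takes $q(\sigma)+\xi$ to within $|\xi|/2$ of $q(\sigma)$. All pairs $(Q,\beta)$ on the way are within $C\kappa(\sigma)|\xi|$ of $e(\sigma)$.*

*Proof.* For $p\in\mathcal P$, write $z^L=p(z)f(z)+\ell(z)$ with $\deg\ell<d$. For $\lambda_0<\lambda_1<1$, Hermite's formula gives
$$\ell(z)=\frac1{2\pi i}\oint_{|\lambda|=\lambda_1}\frac{\lambda^L}{p(\lambda)}\,\frac{p(\lambda)-p(z)}{\lambda-z}\,d\lambda .$$
So the coefficients of $\ell$ tend to zero as $L\to\infty$, uniformly on $\mathcal P$. Fix $L\ge d$ such that $\|\ell(A_\sigma)\|\le1/4$ for all $p\in\mathcal P$ and $\sigma\in\mathcal I$.

Take $p=p_\sigma$. Use $\beta_\sigma$ in the first $L-d$ rounds, and add to it the corrections
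$$u=-K_\sigma^+\,p(A_\sigma)f(A_\sigma)\,\xi$$
in the last $d$ rounds. Then $|u|\le C\kappa(\sigma)|\xi|$. By Taylor's theorem and (4), the final displacement is
$$A_\sigma^L\xi+K_\sigma u+O\big(\kappa(\sigma)^2|\xi|^2\big)=\ell(A_\sigma)\xi+O\big(\kappa(\sigma)^2|\xi|^2\big),$$
with constants uniform on $\mathcal I$. For small $c_0$ this has norm at most $|\xi|/2$. The bound on the intermediate pairs holds because $L$ is fixed and $F$ is locally Lipschitz. ∎

Now fix any $\sigma_0>0$, good or not. The cost $\kappa$ may blow up near $\sigma_0$, but only polynomially.

**Lemma B.3.** *There is an integer $m\ge1$ such that, for all small $\delta>0$, we have $\kappa(\sigma)\le\delta^{-m}$ whenever*
$$\delta/2\le|\sigma-\sigma_0|\le\delta\quad\text{or}\quad\sigma=\sigma_0 .\tag{5}$$

*Proof.* Let $d'$ be the largest rank of $K_\sigma$ on an interval around $\sigma_0$. If $d'=0$, then $\kappa=1$ there. Otherwise some minor of order $d'$ is a nonzero analytic function of $\sigma$. Near $\sigma_0$ its modulus is at least a positive constant times $|\sigma-\sigma_0|^{m'}$, for some integer $m'\ge0$.

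This minor is bounded by the product of the $d'$ largest singular values, each of which is bounded above. Hence $\kappa(\sigma)\le C|\sigma-\sigma_0|^{-m'}$ for $\sigma\ne\sigma_0$ near $\sigma_0$. As $\kappa(\sigma_0)$ is a finite constant, $m=m'+1$ works. ∎

To overcome this polynomial loss, we construct approximate trajectories whose error is smaller than any prescribed inverse power of their length.

**Lemma B.4 (Slow passage).** *For every integer $a\ge0$ there is $C$ with the following property. Let $\delta$ be small, let $|\sigma_\pm-\sigma_0|\le\delta$, and let $H>4a$ be an integer. Then there are points $(z_t,\hat\beta_t)$, $0\le t\le H$, within $C\delta$ of $e(\sigma_0)$, such that*
$$z_0=q(\sigma_-),\qquad z_H=q(\sigma_+),\qquad |z_{t+1}-F(z_t,\hat\beta_t)|\le C\delta H^{-a}.$$

*Proof.* Put $\eta=1/H$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Set
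$$w_0(\theta)=e\big(\sigma_-+\chi(\theta)(\sigma_+-\sigma_-)\big).$$
Let $Y(\theta)$ be the Moore–Penrose inverse of $[I-A,-b]$ at $w_0(\theta)$. By the rank condition it is a right inverse, and each of its derivatives is bounded uniformly in $\delta$. Writing $w^Q$ for the first $d$ coordinates of $w$, define
$$E_i(\theta)=w_i^Q(\theta+\eta)-F(w_i(\theta)),\qquad v_i=-YE_i,\qquad w_{i+1}=w_i+v_i .$$
Since $v_i^Q-DF(w_0)v_i=-E_i$, we have
$$E_{i+1}(\theta)=v_i^Q(\theta+\eta)-v_i^Q(\theta)-\int_0^1\big[DF(w_i+sv_i)-DF(w_0)\big]v_i\,ds,\tag{6}$$
where the integrand is evaluated at $\theta$. We claim that, for all $i$ and $l$,
$$\|E_i\|_{C^l}\le C_{i,l}\,\delta\eta^{i+1},\qquad\|w_i-w_0\|_{C^l}\le C_{i,l}\,\delta\eta .$$
For $i=0$ this holds because $E_0(\theta)=w_0^Q(\theta+\eta)-w_0^Q(\theta)$, and all derivatives of $w_0$ of positive order are $O(\delta)$.

Suppose the claim holds for $i$. Then $v_i=O(\delta\eta^{i+1})$ in every $C^l$ norm. The difference in (6) gains a factor $\eta$ at the cost of one derivative, and the bracket is $O(\delta\eta)$ in every $C^l$ norm. This proves the claim for $i+1$.

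By (6) and induction, $E_i$ vanishes outside $[1/4-(i+1)\eta,\,3/4]$. Since $a\eta<1/4$, the function $w_a$ agrees with $w_0$ at $0$ and $1$. Take $(z_t,\hat\beta_t)=w_a(t/H)$. ∎

For an open set $O$, write $\sigma\to_O\sigma'$ if $q(\sigma)$ can be steered into every neighbourhood of $q(\sigma')$ in finitely many rounds, with all pairs $(Q,\beta)$ in $O$. A finite sequence of rates that reaches an open target from one point also does so from all nearby points. The relation is therefore transitive.

**Lemma B.5 (Crossing).** *Let $O$ be an open neighbourhood of $e(\sigma_0)$. For all small $\delta$, any two good parameters $\sigma_-,\sigma_+$ satisfying (5) have $\sigma_-\to_O\sigma_+$.*

*Proof.* Constants $C$ below do not depend on $\delta$ or $\sigma_\pm$. Put
$$\varrho=\delta^{2m+1},\qquad H=\lfloor\delta^{-1/(2d)}\rfloor,\qquad A_*=A_{\sigma_0}.$$
Apply Lemma B.4 with $a=2d(2m+1)$, so that its error is at most $C\delta\varrho$. The continuous maps
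$$f_t(\xi)=F(z_t+\xi,\hat\beta_t)-z_{t+1}-A_*\xi$$
then satisfy $|f_t(\xi)|\le C\delta\varrho$ for $|\xi|\le\varrho$.

*Choosing the starting point.* Split $\mathbb R^d=E^s\oplus E^u$ into the spectral subspaces of $A_*$ for $|\lambda|<1$ and $|\lambda|\ge1$. For $p\in\mathcal P$, the map $p(A_*)$ is invertible on $E^u$. Its inverse is bounded uniformly, by compactness of $\mathcal P$.

Let $p=p_{\sigma_-}$. For $y\in E^u$ with $|y|\le\varrho$, start at $q(\sigma_-)$ and, for $d$ rounds, add to $\beta_{\sigma_-}$ the corrections
$$u(y)=K_{\sigma_-}^+\,p(A_{\sigma_-})\,\big(p(A_*)|_{E^u}\big)^{-1}y .$$
Lemma B.3 gives $|u(y)|\le C\delta^{-m}\varrho$. By (4) and $A_{\sigma_-}-A_*=O(\delta)$, the state reached is $q(\sigma_-)+y+\psi(y)$, where $\psi$ is continuous and
$$|\psi(y)|\le C\delta\varrho+C\delta^{-2m}\varrho^2\le C\delta\varrho .$$

*Correcting the approximate trajectory.* Given vectors $\bar\psi,\bar f_0,\dots,\bar f_{H-1}$, consider the linear problem
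$$y\in E^u,\qquad\xi_0=y+\bar\psi,\qquad\xi_{t+1}=A_*\xi_t+\bar f_t,\qquad\xi_H\in E^s .\tag{7}$$
It has a unique solution. The $E^s$ components are found forwards from that of $\bar\psi$, the $E^u$ components are found backwards from zero, and then $y=\xi_0-\bar\psi$.

Powers of $A_*|_{E^s}$ are bounded, and $\|(A_*|_{E^u})^{-t}\|\le Ct^{d-1}$ for $t\ge1$. Consequently,
$$\max\{|y|,|\xi_0|,\dots,|\xi_H|\}\le CH^d\max\{|\bar\psi|,|\bar f_0|,\dots,|\bar f_{H-1}|\}.$$

Consider the compact convex set of tuples $(y,\xi_0,\dots,\xi_H)$ with $y\in E^u$ and all entries of norm at most $\varrho$. Map each tuple to the solution of (7) with $\bar\psi=\psi(y)$ and $\bar f_t=f_t(\xi_t)$. For small $\delta$, the entries of the image have norm at most
$$CH^d\delta\varrho\le C\delta^{1/2}\varrho\le\varrho .$$
Brouwer's theorem gives a fixed point. At this fixed point, the corrections $u(y)$ take $q(\sigma_-)$ exactly to $z_0+\xi_0$, and
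$$z_{t+1}+\xi_{t+1}=F(z_t+\xi_t,\hat\beta_t)\qquad(0\le t<H).$$
This is a true trajectory, and it ends within $\varrho$ of $q(\sigma_+)$.

*Arrival.* For small $\delta$ we have $\varrho\le c_0\delta^{2m}\le c_0/\kappa(\sigma_+)^2$. Repeated use of Lemma B.2 brings the state arbitrarily close to $q(\sigma_+)$. In all three phases, the pairs $(Q,\beta)$ stay within $C\delta+C\delta^{-m}\varrho\le C\delta$ of $e(\sigma_0)$, and hence in $O$. ∎

*Proof of Proposition 3.4.* Shrinking $O$, we may assume that $\beta>0$ on $O$. Fix $\sigma_0\in[\sigma,\sigma']$. We claim that any two good parameters in a small open interval around $\sigma_0$ are related by $\to_O$.

If one of them is $\sigma_0$, apply Lemma B.5 directly. Otherwise, by density, they are joined by a finite chain of good parameters in the interval whose consecutive distances to $\sigma_0$ have ratios in $[1/2,2]$. Apply Lemma B.5 to each link, with $\delta$ equal to the larger distance.

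Finitely many such intervals cover $[\sigma,\sigma']$, and every nonempty overlap contains a good parameter. Transitivity gives $\sigma\to_O\sigma'$. ∎

### B.3 The Exploration Scheme

From now on, $j$ numbers the stages of the scheme. Choose good parameters $0<\sigma_1<\sigma_2<\cdots$ tending to infinity, with $\beta_{\sigma_1}\le\beta^\circ$. With $\Lambda$ as in (2), define the open sets
$$O_j=\Big\{(Q,\beta):\ \beta>0,\ \operatorname{dist}\big(\Lambda(Q,\beta),\Lambda(e([\sigma_j,\sigma_{j+1}]))\big)<1/j\Big\},$$
$$O_j'=\big\{w\in O_j:\ |w-e(\sigma_j)|<1/j\big\}.$$

Choose a closed ball $U_j$ around $q(\sigma_j)$, small enough that the hold of Lemma B.2 applies on $U_j$ and stays in $O_j'$. Proposition 3.4 gives a finite sequence of rates, called *transfer $j$*, that takes $q(\sigma_j)$ into the interior of $U_{j+1}$ while staying in $O_j$. By continuity, it does the same from a concentric closed ball $U_j'\subset U_j$ of some radius $\varrho_j>0$.

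By compactness there are tolerances $\nu_1\ge\nu_2\ge\cdots>0$ such that, with errors of norm at most $\nu_j$:

- transfer $j$ still takes $U_j'$ into $U_{j+1}$ and stays in $O_j$;
- a hold from $q(\sigma_j)+\xi\in U_j$ stays in $O_j'$ and ends within $|\xi|/2+\varrho_j/4\le\frac34\max\{|\xi|,\varrho_j\}$ of $q(\sigma_j)$.

We also take $\nu_1$ small enough for Lemma A.2(b) to apply to $\beta_{\sigma_1}$ and $U_1$.

> **Algorithm 1 (Steering along the principal branch).**
>
> **Input:** a regular game and a nondecreasing integer sequence $J(\tau)\ge1$.
>
> 1. Use $\beta_{\sigma_1}$ until $Q\in U_1$. Set $j=1$.
> 2. If $Q\notin U_j$, return to step 1.
> 3. If $Q\in U_j'$ and $j<J(\tau)$, run transfer $j$ and then increase $j$ by one. Otherwise run one hold at $\sigma_j$. Return to step 2.

**Lemma B.6.** *Suppose that $|\zeta(\tau)|\le\nu_{J(\tau)}$ for all large $\tau$. Then step 1 is executed finitely often and always terminates, and the stage $j$ tends to $\lim_\tau J(\tau)$. For all large $\tau$, the pair $(Q(\tau),\beta(\tau))$ lies in $O_j$ for the current stage $j$, and it lies in $O_j'$ during holds.*

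*Proof.* Step 1 terminates by Lemma A.2(b). Since $j\le J(\tau)$, every sufficiently late hold or transfer has errors at most $\nu_j$. It therefore stays in the stated set and ends by passing the test in step 2. Repeated holds enter $U_j'$ after finitely many repetitions, and all later holds at that stage also end in $U_j'$. So the stage advances whenever $J$ permits. ∎

*Proof of Theorem 3.1(ii).* Let $J(\tau)$ be the largest $j\le\tau+1$ with $\sup_{t\ge\tau}\bar\nu(t)\le\nu_j$, and let $J(\tau)=1$ if there is none. This sequence is nondecreasing and tends to infinity, and Lemma B.6 applies. By the definition of $O_j$, the points $\Lambda(Q(\tau),\beta(\tau))$ converge to $\lim_{\sigma\to\infty}\Lambda(e(\sigma))$. Proposition 2.4 completes the proof. ∎

## C Proofs from Section 3.2

Write $F_{\mathcal G}$ for the update map of a game $\mathcal G=(r,P)$. For fixed $(Q,\beta)$, it is affine in the finite-dimensional parameter $(r,P)$.

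*Proof of Theorem 3.5(i).* The parameters consistent with all transitions observed so far form an affine subspace. For each affine subspace that contains a regular game, fix in advance one such game. The scheme adopts this game as its hypothesis and runs the corresponding scheme of Theorem 3.1, with $\bar\nu=0$, from the current state. When a transition contradicts the hypothesis, it adopts a new one in the same way.

A regular consistent game always exists, namely the true game. Each contradiction removes the old hypothesis from the affine subspace and so lowers its dimension. Thus there is a last hypothesis.

From then on, the observed trajectory is an exact trajectory of that hypothesis under its own scheme. So $Q(\tau)$ and $x(\tau)$ converge, and $\beta(\tau)\to\infty$. In the true game,
$$\|B(Q(\tau),\beta(\tau))-Q(\tau)\|_\infty\le\frac{|Q(\tau+1)-Q(\tau)|}{\min_k\alpha_k}\to0 .$$
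By Lemma A.1, the limit of $x(\tau)$ is an NE of the true game.

In a stateless game, $x(\tau)$ and $\beta(\tau)$ determine each agent's Q-vector up to an additive constant, and these constants have no effect on later strategies. Two consecutive strategies therefore determine each reward vector $r_k(x_{-k}(\tau))$ up to a constant. This is again an affine constraint on $r$.

After one arbitrary initial round, the scheme simulates its hypothesis from any representative of the last revealed Q-values. It applies the scheme of Theorem 3.1 to the simulation, and changes hypothesis when a predicted strategy is wrong. As before, this happens finitely often. Afterwards $x(\tau)$ converges to an NE of the last hypothesis. The true and hypothesised reward vectors agree up to constants along the trajectory, and hence at its limit. The limit is therefore an NE of the true game. ∎

*Proof of Theorem 3.5(ii).* For each regular game $\mathcal G$, choose an integer $J$ so large that $\beta_{\sigma_J}>1$ and
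$$\frac1{1-\gamma}\Big(\frac{6}{J\min_k\alpha_k}+\frac{\ln n}{\beta_{\sigma_J}-1}\Big)\le\epsilon .\tag{8}$$
Put $\nu_{\mathcal G}=\nu_J$. A *trial of $\mathcal G$* runs Algorithm 1 for $\mathcal G$ with $J(\tau)\equiv J$. It stops as soon as an observed transition has
$$|Q(\tau+1)-F_{\mathcal G}(Q(\tau),\beta(\tau))|>\nu_{\mathcal G}.$$

Each regular $\mathcal G$ has a relatively open neighbourhood of games $\mathcal G'$ with two properties. First, $\bar R(\mathcal G')\le\bar R(\mathcal G)+1$. Second, $|F_{\mathcal G'}-F_{\mathcal G}|\le\nu_{\mathcal G}/2$ for all $\beta$ and all $\|Q\|_\infty\le\bar R(\mathcal G)+2$. Countably many of these neighbourhoods cover the regular games. The scheme runs trials of their centres one after another, from a list in which each centre appears infinitely often.

Let $\mathcal G'$ be the true game. Since $\zeta\to0$, Lemma A.2(a) gives $\limsup_\tau\|Q(\tau)\|_\infty\le\bar R(\mathcal G')$. So a sufficiently late trial of a centre whose neighbourhood contains $\mathcal G'$ would never stop. Hence some trial, say of $\mathcal G$, lasts forever.

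During that trial, the observations follow (QL) for $\mathcal G$ with errors at most $\nu_{\mathcal G}$. By Lemma B.6, the pairs $(Q,\beta)$ eventually stay in $O_J'$. Then $\beta(\tau)\ge\beta_{\sigma_J}-1$ and $|Q(\tau+1)-Q(\tau)|\le2/J$. Once $|\zeta(\tau)|\le1/J$, the true game satisfies $\|B-Q\|_\infty\le3/(J\min_k\alpha_k)$. Lemma A.1 and (8) show that $x(\tau)$ is an $\epsilon$-NE of the true game. ∎

## D Proof of Theorem 4.1

Put $\mu=1-\alpha$, $\beta_k=1/T_k$ and $\varphi(y)=1/(1+e^{-y})$. The dynamics reduce to
$$q_k(\tau+1)=\mu q_k(\tau)+\alpha\big(a_k-m_kp_{k-1}(\tau)\big),\qquad p_k=\varphi(\beta_kq_k).\tag{9}$$

The Mismatching Game has the unique NE $p=(1/3,1/3,1/3)$. Indeed, if $p_k<1/3$, then best responses around the triangle force $p_k=1$, and if $p_k>1/3$ they force $p_k=0$. By compactness, there are $\epsilon_0>0$ and $\rho_0\in(0,1/10]$ such that every $\epsilon_0$-NE of a game with $\rho\le\rho_0$ satisfies
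$$|p_k-1/3|\le1/100,\qquad|a_k-m_kp_{k-1}|\le1/100\qquad\text{for all }k .$$

Equation (9) gives $\|q(\tau)\|_\infty\le\max\{\|q(0)\|_\infty,3\}$. So if a trajectory settles by round $\tau_0$, there is $\tau_1$, depending only on $\tau_0$, $\alpha$ and $q(0)$, such that
$$|q_k(\tau)|\le1/50,\qquad|p_k(\tau)-1/3|\le1/100\qquad\text{for all }k\text{ and }\tau\ge\tau_1 .\tag{10}$$
On this range of $p_k$ we have $|\varphi^{-1}(p_k)|\ge1/2$. Thus (10) implies
$$\beta_k(\tau)\ge25,\qquad|\varphi'-2/9|\le0.004,\tag{11}$$
where the second bound holds on the whole interval $\varphi^{-1}([1/3-1/100,\,1/3+1/100])$.

*Proof of (i).* Fix the rates, and restrict the initial condition to a plane $q_1+q_2+q_3=\text{constant}$.

The difference $D$ of two distinct points in this plane has both a positive and a negative entry. This property persists under (9). There is an index with $D_k>0\ge D_{k-1}$, and the new $k$th difference is positive because $m_k>0$ and $\varphi$ is increasing. The negative entry is handled in the same way. Hence the map from the plane to any two coordinates of $q(\tau)$ is injective.

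Let $\mathbf n(\tau)$ be the cross product of the two partial derivatives of $q(\tau)$ in orthonormal coordinates on the plane, oriented so that $\mathbf n(0)$ is positive. Up to sign, its entries are the Jacobian determinants of these three injective maps.

The Jacobian of (9) is $\mu I-\alpha G$, where the only nonzero entries of $G$ are $G_{k,k-1}=m_k\beta_{k-1}\varphi'(\beta_{k-1}q_{k-1})>0$. Cross products transform by the cofactor matrix, so
$$\mathbf n(\tau+1)=(\mu^2I+\mu\alpha G+\alpha^2G^2)^\top\,\mathbf n(\tau).$$
Thus $\mathbf n$ stays positive, and each round multiplies $\|\mathbf n\|_1$ by at least $\mu^2$. Under (11), all three nonzero entries of $G$ exceed $3$. The factor is then at least $\mu^2+3\mu\alpha+9\alpha^2\ge1+\alpha$.

Let $E$ be the set of points in the plane that satisfy (10) for a given $\tau_1$. The area formula for the three injective maps gives, for all $\tau\ge\tau_1$,
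$$\mu^{2\tau_1}(1+\alpha)^{\tau-\tau_1}\operatorname{area}(E)\le\int_E\|\mathbf n(\tau)\|_1\le3\,(1/25)^2 .$$
So $E$ has zero area. Taking the union over $\tau_1$ and applying Fubini's theorem, the settling values of $q(0)$ form a null set. The same then holds for $Q(0)$. ∎

*Proof of (ii).* Let all agents use the same rate, let $\rho\le\rho_0$, and suppose that the trajectory settles by round $\tau_0$. Let $u$ and $v$ be the orthogonal projections of $q$ and $p$ onto the plane of vectors with sum zero. By assumption, $u(0)\ne0$.

Write $(Sv)_k=v_{k-1}$. On this plane, $-S$ is a rotation through $60^\circ$. Equation (9) gives
$$u(\tau+1)=\mu u(\tau)-3\alpha Sv(\tau)+\alpha\,\varepsilon(\tau),\qquad|\varepsilon(\tau)|\le2\rho .\tag{12}$$

Because the rate is common, the coordinates of $p$ and $q$ are in the same order. So $u$ and $v$ lie in a common closed sector of angle $60^\circ$, and the angle between $u$ and $-Sv$ is at most $120^\circ$. It follows that $|u(\tau+1)|\ge\frac\mu2|u(\tau)|-2\rho$, and therefore
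$$|u(\tau_1)|\ge(\mu/2)^{\tau_1}|u(0)|-4\rho .\tag{13}$$

For $\tau\ge\tau_1$, apply the mean value theorem to each difference $p_k-p_l$ and use (11). A vector $y$ with sum zero has $|y|^2=\frac13\sum_{k<l}(y_k-y_l)^2$, so we obtain $|v-\frac29\beta u|\le0.004\,\beta|u|$. Taking the inner product of (12) with $u(\tau)$ now gives
$$|u(\tau+1)|\ge\Big(\mu+3\alpha\beta\big(\tfrac19-0.004\big)\Big)|u(\tau)|-2\alpha\rho\ge(1+2\alpha)|u(\tau)|-2\alpha\rho .$$
Equivalently, $|u(\tau+1)|-\rho\ge(1+2\alpha)(|u(\tau)|-\rho)$. Since $u$ is bounded, this forces $|u(\tau_1)|\le\rho$. Combining with (13),
$$5\rho\ge(\mu/2)^{\tau_1}|u(0)|>0 .$$
The right side depends only on $\tau_0$, $\alpha$ and $q(0)$. Any positive $\rho_1\le\rho_0$ smaller than one fifth of it has the required property. ∎
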